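# On the Entropy and Distortion of Hyperplane Tessellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a hyperplane tessellation can compress a vector when its cell is entropy coded and the decoder is optimal. We show that every stationary hyperplane tessellation of $\mathbb R^n$ with finite intensity exceeds the Shannon lower bound by more than $0.01$ bit per dimension, for every $n$ and any dependence among the hyperplanes. The same loss is incurred, asymptotically in each fixed dimension, by every sequence of spherical tessellations with $M\to\infty$ hyperplanes and root mean squared error $O(1/M)$. For tessellations made of independently dithered grids we find the exact minimum loss. It is $\frac12\log_2(\pi e/6)\approx0.2546$ bit per dimension, and only bases attain it.

## I. Introduction

Vectors $\varphi_1,\dots,\varphi_M\in\mathbb R^d$ cut the sphere $S^{d-1}$ into cells on which the pattern $(\operatorname{sign}\langle\varphi_j,x\rangle)_j$ is constant. For $M\gg d$ there are at most $2(eM/d)^d$ cells, so the pattern is highly compressible. Lybrand, Ma and Saab [1] showed that, for Gaussian $\varphi_j$, about $d\log d\log M$ of the hyperplanes locate $x$ to accuracy $d/M$, up to logarithmic factors. They proposed using this fact to encode $x$.

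How good a code can the sign pattern be if the hyperplanes, the lossless compressor and the decoder are all chosen optimally? Let $x$ be uniform on the sphere, let $H$ be the entropy of its sign pattern, and let $D=\mathbb E\|x-\hat x\|^2$ be the error of a decoder $\hat x$ that sees the pattern. Random hyperplanes are allowed if they are independent of $x$ and known to the decoder, and $H$ is then conditional on them. With natural logarithms, put
$$\mathcal L=H-\log|S^{d-1}|+\frac{d-1}{2}\log\frac{2\pi eD}{d-1}.\tag{1}$$
Shannon's bound says that $\mathcal L\ge-o(1)$ as $D\to0$. Unrestricted partitions achieve $\mathcal L=o(d)$ at high resolution [4].

We prove that hyperplane tessellations with error $\sqrt D=O(1/M)$, the optimal order identified by Goyal, Vetterli and Thao [2], cannot achieve this. For each fixed $d$ they satisfy $\liminf\mathcal L\ge(d-1)/140$. This follows from a dimension-free inequality for stationary hyperplane processes. We then determine the best constant in that inequality for independently dithered frame expansions. In that model redundancy always loses to a basis, even with optimal nonlinear decoding.

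## II. Background and connections

Gish and Pierce [3] showed that entropy-coded scalar quantization loses $\frac12\log_2(\pi e/6)$ bit per dimension at high resolution. Sloane and Vaishampayan [5] gave the corresponding figure of merit for periodic tilings with unequal cells.

For dithered frames with *linear* decoding, the optimality of bases follows from the entropy inequality of Zamir and Feder [6]; see [7] for oversampled signals. Nonlinear decoding can reduce the squared error from order $1/M$ to order $1/M^2$ [2], [8], so the linear result gives no useful bound for the best decoder. Goyal [9] computed the entropy and distortion of parallel dithered quantizers in dimension one and suggested an extension to general frames. Baccelli and O'Reilly [10] studied compression by Poisson hyperplanes, which are the local limit of Gaussian spherical tessellations [11].

Several tools below are borrowed. The second-order structure of stationary hyperplane processes goes back to Davidson and Krickeberg (see [12]), and we prove the version we need. Optimizing over linear positions is in the spirit of Barthe [13]. The sharp result uses the entropic Brascamp–Lieb inequality [14] and the idea of measuring distance from a Gaussian by an entropy jump, as in [15].

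## III. Notation

We write $|\cdot|$ for volume, $h$ for differential entropy, and $\preceq$ for the semidefinite order.

A *stationary hyperplane process* $\Xi$ is a random locally finite set of affine hyperplanes in $\mathbb R^n$ with translation-invariant law. It has *finite intensity* if the expected number of hyperplanes meeting the unit ball is finite. Let $Z$ be the cell containing the origin, and let $\operatorname{Cov}Z$ be the covariance of the uniform law on $Z$. When $Z$ is bounded and $\Sigma$ is finite, define
$$\Sigma=\mathbb E\operatorname{Cov}Z,\qquad v=\mathbb E\log|Z|,\qquad \Delta=\tfrac12\log\det(2\pi e\Sigma)-v .$$
Here $\Sigma$ is the error covariance of the best decoder, and $\Delta$ is the flat analogue of (1) after the best linear change of coordinates. It is invariant under invertible linear maps and concave under mixing of laws. Our lower bounds are trivial if $v=-\infty$, so we assume that $v$ is finite.

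By stationarity the origin is uniformly located in its cell. Thus $Z=K-X$, where $K$ has centroid $0$ and $X$ is uniform on $K$ given $K$. In particular $v=h(X\mid K)$.

Let primes denote an independent copy. Given $(K,K',X-X')$, the vector $X$ is uniform on a translate of $Z\cap Z'$. The chain rule therefore gives
$$h(X-X'\mid K,K')-v(\Xi)=v(\Xi)-v(\Xi\cup\Xi').\tag{2}$$

## IV. Results

**Theorem IV.1.** *Fix $d\ge2$. For any sequence of hyperplane tessellations of $S^{d-1}$ and decoders with $M\to\infty$ and $D=O(M^{-2})$,*
$$\liminf\mathcal L\ge\frac{d-1}{140}.$$

**Theorem IV.2.** *Every stationary hyperplane process in $\mathbb R^n$ with finite intensity, bounded cells and finite $\Sigma$ satisfies $\Delta\ge n/140$.*

Here is the idea. Normalize $\Sigma=I$ and move a known point by Gaussian noise of standard deviation $r$ in each coordinate. If $\Delta$ were negligible, naming the new cell would cost about $nr^2/2$ nats. For hyperplanes, the cost should instead be comparable to the number of hyperplanes crossed, which is linear in $r$. There are two obstacles. Nearly coincident parallel hyperplanes must be discounted, and the normals may concentrate near a subspace. We handle the first with weights and the second by shrinking the noise in a few directions.

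By concavity and ergodic decomposition, we may assume that $\Xi$ is ergodic. We may also assume $\Sigma=I$. For $R\succ0$, let $N=R^{1/2}G$, where $G$ is an independent standard Gaussian vector. Let $\mathcal H(R)$ be the entropy of the cell containing $N$, conditional on $\Xi$.

This cell is distributed as $K-(X-N)$. Its $\mathcal N(0,R)$-measure is $|K|$ times the conditional density of $X-N$ at the observed value. Hence
$$\mathcal H(R)=h(X-N\mid K)-v=I(N;X-N\mid K).$$
Apply the Gaussian entropy bound to $X-N$, and then to the error of the best linear estimate of $N$, whose covariance is $(I+R^{-1})^{-1}$. This yields
$$\tfrac12\log\det(I+R)\le\mathcal H(R)\le\Delta+\tfrac12\log\det(I+R).\tag{3}$$

Fix a measurable choice of unit normal $u$ for each direction. Mark the hyperplane $P=\{\langle u,x\rangle=t\}$ with the distance $L\in(0,\infty]$ to the next parallel hyperplane in direction $u$. The triples $(u,L,t)$ have intensity $\nu(du,dL)\,dt$ for a finite measure $\nu$. Put $\rho=(u^TRu)^{1/2}$ and $\bar u=R^{1/2}u/\rho$, and define
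$$\Lambda(R)=\int\!\!\int_0^\rho\min(L/s,2)\,ds\,d\nu,\qquad B(R)=\int\min(L,2\rho)\,\bar u\bar u^T\,d\nu .$$
Directly from these definitions, for $m\ge1$,
$$\operatorname{tr}B(R)\le\Lambda(R)=\int_0^1\operatorname{tr}B(s^2R)\frac{ds}{s},\qquad\Lambda(m^2R)\le m\Lambda(R).\tag{4}$$

**Lemma IV.3.** $\mathcal H(R)\le\Lambda(R)$.

*Proof.* The cell is determined by the bits $b_{u,t}=\mathbf 1\{\langle u,N\rangle>t\}$. Use subadditivity across directions and the chain rule within each direction. Each hyperplane then contributes at most $H(b_{u,t}\mid b_{u,t+L})$.

The integral of this contribution over $t$ is $\rho\psi(L/\rho)$. Here $\psi$ is the function in Lemma VI.1 for the standard Gaussian density, and $\psi(\infty)$ is the integrated entropy of a single bit. If $F$ is the distribution function of a standard Gaussian variable $\gamma$, integration by parts and Cauchy–Schwarz give
$$\psi(l)\le\psi(\infty)=\mathbb E\Big[\gamma\log\frac{F(\gamma)}{1-F(\gamma)}\Big]\le\frac{\pi}{\sqrt3}<2 .$$
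By Lemma VI.1, $\psi$ is concave and $\psi(l)-l\psi'(l)\le l$. Being nonnegative, $\psi$ is also nondecreasing. Thus $\partial_\rho[\rho\psi(L/\rho)]\le\min(L/\rho,2)$. Integrate in $\rho$ and then against $\nu$. ∎

**Lemma IV.4.** *The intensity of ordered pairs of nonparallel marked hyperplanes is the restriction of $(\nu\otimes dt)^{\otimes2}$ to such pairs.*

*Proof.* Let $\phi,\phi'$ be bounded nonnegative functions of marked hyperplanes. Suppose they vanish for large $|t|$ and their sets of directions are at positive angular distance. Put $\xi(x)=\sum_{P\in\Xi}\phi(P-x)$, and define $\xi'$ likewise. It suffices to show that $\mathbb E\,\xi(0)\xi'(0)=\mathbb E\xi(0)\,\mathbb E\xi'(0)$.

Let $\theta$ be a smooth probability density supported in the unit ball, and let $\theta_r=r^{-n}\theta(\cdot/r)$. Let $N_r$ count the hyperplanes meeting the ball of radius $3r$, so that $\mathbb EN_r=O(r)$. Fix a small $\varepsilon>0$, and let $\bar\xi,\bar\xi'$ be the convolutions of $\xi,\xi'$ with $\theta_{\varepsilon r}$.

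For a relevant pair $P,P'$, separate translations of length at most $\varepsilon r$ have the same effect as one common translation of length $O(\varepsilon r)$. Such a translation changes $\theta_r$ by $O(\varepsilon r^{-n})$. The support of $\phi(P-x)\phi'(P'-x)$ has volume $O(r^{n-2})$ in the ball of radius $2r$. Summing over pairs gives, for large $r$,
$$\Big|\int\theta_r\,\xi\xi'-\int\theta_r\,\bar\xi\bar\xi'\Big|\le C\varepsilon(N_r/r)^2 .$$

By the mean ergodic theorem, the first integral tends in probability to $\mathbb E\,\xi(0)\xi'(0)$. Truncation covers the case where this is infinite. The same theorem gives $\int\theta_r|\bar\xi-\mathbb E\xi(0)|\to0$ in mean, and likewise for $\xi'$. Moreover $\bar\xi,\bar\xi'\le C_\varepsilon N_r/r$ on the support of $\theta_r$. So the second integral tends in probability to $\mathbb E\xi(0)\,\mathbb E\xi'(0)$. Since $N_r/r$ is tight, letting $\varepsilon\to0$ finishes the proof. ∎

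**Lemma IV.5.** *If $B(R)\preceq\frac25I$, then $\mathcal H(R)\ge\Lambda(R)/3$.*

*Proof.* Let $J(R)$ be the mean squared norm of the conditional expectation of $G$ given $\Xi$ and the cell containing $N$. Equivalently, $J(R)=\mathbb E\|\mathbb E[G\mid K,X-N]\|^2$. De Bruijn's identity reads $s\,\partial_s\mathcal H(s^2R)=J(s^2R)$.

Consider the statistic
$$T=\sum_{P\in\Xi}w_P\chi_P\bar u,\qquad w_P=\min(L/\rho,2),\qquad\chi_P=\mathbf 1\{\langle u,N\rangle>t\}-\mathbf 1\{0>t\}.$$
It is determined by $\Xi$ and the cell containing $N$. Since $\int\chi_P\,dt=\rho\langle\bar u,G\rangle$, we have $\mathbb E\langle G,T\rangle=\operatorname{tr}B$, where $B=B(R)$.

Expand $\mathbb E\|T\|^2$ over pairs of hyperplanes. By Lemma IV.4, the nonparallel pairs contribute
$$\iint_{u\ne u'}w\rho\,w'\rho'\langle\bar u,\bar u'\rangle^2\,d\nu\,d\nu\le\operatorname{tr}B^2\le\tfrac25\operatorname{tr}B .$$
The crossed hyperplanes with a given normal $u$ have total weight at most $|\langle\bar u,G\rangle|+2$. Indeed, the gaps of all but the last one sum to at most $|\langle u,N\rangle|$. So the parallel pairs, including the diagonal, contribute at most
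$$\mathbb E\big[|\gamma|(|\gamma|+2)\big]\operatorname{tr}B\le\tfrac{13}5\operatorname{tr}B .$$
Cauchy–Schwarz now gives $J(R)\ge\frac13\operatorname{tr}B(R)$.

This also applies to $s^2R$ for $s\le1$, since $B(s^2R)\preceq B(R)$. Integrate against $ds/s$, and use (4) and $\mathcal H\ge0$. ∎

*Proof of Theorem IV.2.* Choose $R$ to minimize
$$\Lambda(R)-\tfrac15\log\det R\qquad\text{over }0\prec R\preceq I/81 .$$
A minimizer exists because $\Lambda$ is continuous and nonnegative. Along $R^{1/2}(I+\varepsilon E)R^{1/2}$, the derivative of the objective at $\varepsilon=0$ is $\frac12\operatorname{tr}[(B(R)-\frac25I)E]$.

Every $E\preceq0$ is a feasible direction, so $B(R)\preceq\frac25I$. The projection onto the eigenspaces of $R$ with eigenvalue below $1/81$ is also feasible. Its rank $k$ therefore satisfies $\frac25k\le\operatorname{tr}B(R)\le\Lambda(R)$.

The matrix $18^2R$ has $n-k$ eigenvalues equal to $4$. By (3), Lemma IV.3 and (4),
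$$\tfrac12\big(n-\tfrac52\Lambda(R)\big)\log5\le\mathcal H(18^2R)\le18\Lambda(R).$$
Hence $\Lambda(R)\ge n/25$. Lemma IV.5 and (3) give
$$\Delta\ge\frac n{75}-\frac n{162}>\frac n{140}.\qquad∎$$

*Proof of Theorem IV.1.* Put $n=d-1$ and $\sigma^2=D/n$. Pass to a subsequence attaining the lower limit, which we may assume is not $+\infty$.

Rotate the tessellation uniformly at random, intersect it with the tangent plane at $e_d$, and magnify by $1/\sigma$. The expected number of hyperplanes meeting the centered ball of radius $t$ is at most $C_dM\sigma t=O(t)$. A further subsequence therefore converges in law to a hyperplane process $\Xi$ of finite intensity, in which we ignore multiplicities. Rotations through angles of order $\sigma$ converge to translations in these coordinates, so $\Xi$ is stationary. By Skorokhod's theorem we may assume almost sure convergence.

Let $C$ be the spherical cell containing $e_d$. Put $a=\log(|C|/\sigma^n)$, and let $\sigma^2b$ be the mean squared distance of a uniform point of $C$ from its centroid. Then $\mathbb Eb\le n$, and (1) gives
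$$\mathcal L\ge\tfrac n2\log2\pi+\mathbb E(b/2-a).$$
Uniformly in $z\in\mathbb R^d$ we have $\int_{S^n}e^{-\|x-z\|^2/(4\sigma^2)}dx\le C_d\sigma^n$. Jensen's inequality then gives $a\le b/4+C_d'$, and so
$$b/2-a\ge\max(-C_d',\,a-2C_d').$$

The limiting cell $Z$ almost surely contains the origin in its interior. If $Z$ is unbounded, then $a\to\infty$ and hence $b/2-a\to\infty$. Otherwise $b/2-a\to\frac12\operatorname{tr}\operatorname{Cov}Z-\log|Z|$. Fatou's lemma shows that $Z$ is almost surely bounded, that $\Sigma$ is finite, and that
$$\liminf\mathcal L\ge\tfrac n2\log2\pi+\tfrac12\operatorname{tr}\Sigma-v\ge\Delta .$$
Apply Theorem IV.2. ∎

## V. Sharp Results

A *frame* is a matrix $\Phi$ whose nonzero rows $\varphi_1,\dots,\varphi_M$ span $\mathbb R^n$. Rows may be repeated. Its dithered tessellation consists of the hyperplanes $\langle\varphi_j,x\rangle+U_j\in\mathbb Z$, where $U$ is uniform on $[0,1]^M$.

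**Theorem V.1.** *The dithered tessellation of every frame satisfies*
$$\mathbb E\log|Z|\le\tfrac12\log\det(12\Sigma),\qquad\text{that is,}\qquad\Delta\ge\tfrac n2\log\tfrac{\pi e}6 .$$
*Equality holds if and only if $M=n$.*

The inequality persists, when $\Sigma$ is finite, if the $M$ grids are replaced by independent nonempty stationary point processes of thresholds. To see this, condition on the lengths of the intervals containing $0$ and use concavity. The theorem also gives an exact bound at finite rates.

**Corollary V.2.** *Let $x$ be uniform on $[0,1]^n$, and let $\theta$ be independent and uniform on $[0,1]^M$. Let $H$ be the entropy of $(\lfloor\langle\varphi_j,x\rangle+\theta_j\rfloor)_j$ given $\theta$. Every decoder of these integers and $\theta$ has mean squared error at least $\frac n{12}e^{-2H/n}$.*

This is the performance of ordinary coordinatewise rounding.

*Proof.* Adjoin the coordinate vectors to the rows of $\Phi$. Take as dithers the coordinates of $x$ and the fractional parts of $\langle\varphi_j,x\rangle+\theta_j$, which are independent and uniform. The posterior law of $x$ is uniform on $x+Z$. Thus $H=-v$, and the error is at least $\operatorname{tr}\Sigma\ge n(\det\Sigma)^{1/n}$. ∎

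To prove Theorem V.1 we superpose a second copy of the tessellation, one row at a time. This lowers $v$ by at least $n/2$, which by (2) accounts for all of the required $\Delta$ except $\tau n$, where
$$\tau=\tfrac12\log(\pi/3)=0.023058\ldots$$
The remainder has two sources. A row that is far from redundant keeps a marginal of $X-X'$ close to triangular, and hence away from Gaussian. A redundant row makes the drop in $v$ exceed $n/2$. The two effects are balanced using
$$\lambda(z)=\tfrac7{270}\log\tfrac1z+\tfrac1{108}\log^2\tfrac1z,\qquad\beta(z)=z\,(\tau-\lambda(z))_+\qquad(0<z\le1).$$
Note that $\beta$ is nondecreasing.

Write $U=\Phi X+S$, with $S$ orthogonal to the range of $\Phi$. Then $(X,S)$ is uniform on a parallelepiped. Given $S$, the vector $X$ is uniform on $\{x:\Phi x+S\in[0,1]^M\}=Z+X$. So $(X,S)$ may replace the pair $(X,K)$ of Section III.

The *share* of a row is the expectation of
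$$\sum_F\operatorname{dist}(c,\operatorname{aff}F)\,|F|/|Z|,$$
where $c$ is the centroid of $Z$ and $F$ ranges over the facets contributed by that row. Decomposing $Z$ into cones with apex $c$ shows that the shares sum to $n$.

**Lemma V.3.** *Let $\varphi$ be a row of a frame $\Psi$, and let $\Psi^+$ be obtained by adding a second copy of that row. There is a random variable $\zeta\in(0,1]$ such that:*

1. *The share of $\varphi$ in $\Psi$ is $\mathbb E\zeta$, and the two copies have total share $\mathbb E(2\zeta-\zeta^2)$ in $\Psi^+$.*
2. $v(\Psi)-v(\Psi^+)=\frac12\mathbb E(2\zeta-\zeta^2)$.
3. $12\,\varphi^T\Sigma(\Psi)\varphi\ge\mathbb E\zeta^3$.
4. $\mathbb P(\zeta>l)\ge\mathbb P(\zeta>2/3)^{3l}$ *for* $0<l\le2/3$.

*Proof.* Two independently dithered unit intervals containing $0$ meet in a uniformly positioned interval whose length $l$ has density $2l$ on $[0,1]$. If the other rows do not span, then $Z$ is a prism and $\zeta=1$ works.

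Otherwise, form $(X,S)$ from the other rows, and let $f_S$ be the conditional density of $\langle\varphi,X\rangle$. It is log-concave and compactly supported. Apply Lemma VI.1 to $f_S$, and let a bar denote the average over $S$.

Add a uniformly positioned slab $\{a\le\langle\varphi,x\rangle\le a+l\}$ containing $X$. Given $S$, its lower endpoint has density $p/l$, where $p=\int_a^{a+l}f_S$, and the slab multiplies the cell volume by $p$. It therefore lowers $v$ by $\bar\psi(l)/l$ and has share $\bar k(l)/l$. The remaining mean variance of $\langle\varphi,X\rangle$ is $\bar q(l)/l$.

Define $\zeta$ by $\mathbb P(\zeta>l)=\bar g(l)$ for $0<l<1$. Take $l=1$ for $\Psi$, and average with density $2l$ for $\Psi^+$. Then (7) gives assertions 1–3.

If $f(w,s)$ is the joint density of $(\langle\varphi,X\rangle,S)$, then
$$\bar A(l)=\iint\sqrt{f(w,s)f(w+l,s)}\,dw\,ds .$$
By Prékopa's theorem that marginals of log-concave functions are log-concave, $\bar A$ is log-concave. Also $\bar A(0+)=1$ and $\bar A^2\le\bar g\le\bar A$. Hence $\zeta>0$ almost surely, and
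$$\bar g(l)\ge\bar A(l)^2\ge\bar A(2/3)^{3l}\ge\bar g(2/3)^{3l}.\qquad∎$$

The next two one-dimensional estimates are proved in the Appendix.

**Lemma V.4.** *If $\zeta\in(0,1]$ satisfies assertion 4, then*
$$\tau\,\mathbb E\zeta\le\beta(\mathbb E\zeta^3)+0.24\,\mathbb E[\zeta(1-\zeta)] .$$

**Lemma V.5.** *Let $T$ have density $(1-|t|)_+$, and let $W$ be any random element with $z=6\,\mathbb E\operatorname{Var}(T\mid W)>0$. Then*
$$\tfrac12\log(2\pi ez/6)-h(T\mid W)\ge(\tau-\lambda(z))_+ .$$

*Proof of Theorem V.1.* Put $c_j=12\varphi_j^T\Sigma\varphi_j$, and let $u_j$ be the unit vector along $\Sigma^{1/2}\varphi_j$. Since $\Sigma\preceq\operatorname{Cov}X=\frac1{12}(\Phi^T\Phi)^{-1}$, we have $\sum_jc_ju_ju_j^T\preceq I$.

We use the following inequality [14, Proposition 3.3]: if $\sum_ic_iu_iu_i^T=I$ for unit vectors $u_i$ and weights $c_i\ge0$, then $h(Y)\le\sum_ic_ih(\langle u_i,Y\rangle)$. Complete our sum to such a decomposition. Apply the inequality to $Y=(2\Sigma)^{-1/2}(X-X')$ conditionally on $W=(S,S')$. Each added direction has mean conditional variance $1$, and hence conditional entropy at most $\frac12\log2\pi e$. Therefore
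$$\tfrac n2\log2\pi e-h(Y\mid W)\ge\sum_{j=1}^Mc_j\Big[\tfrac12\log(2\pi ec_j/6)-h(U_j-U_j'\mid W)\Big].$$
By Lemma V.5 the right side is at least $\mathcal B:=\sum_j\beta(c_j)$.

Now duplicate each row independently with probability $t$, and let $\Omega(t)$ be the expected decrease in $v$. By (2), the last inequality says that
$$\Delta\ge\Omega(1)-\tfrac n2\log2+\mathcal B.\tag{5}$$

For each $j$, apply Lemma V.3 to row $j$ in the frame where only the *other* selected rows have been duplicated. Call the resulting variable $\zeta_j$. Averaging also over the selection, put
$$y(t)=\sum_j\mathbb E\zeta_j,\qquad\Gamma(t)=\sum_j\mathbb E[\zeta_j(1-\zeta_j)].$$
The shares sum to $n$, so $n=y+t\Gamma$. The derivative of the polynomial $\Omega$ is the sum over $j$ of the expected effect of duplicating row $j$. Thus
$$\Omega'(t)=\tfrac12(y+\Gamma)=\tfrac n2+\tfrac{1-t}2\,\Gamma(t).$$

Adding rows cannot increase $\varphi_j^T\Sigma\varphi_j=\mathbb E\operatorname{Var}(U_j\mid S)$, since the old $S$ is a function of the new one. So $\mathbb E\zeta_j^3\le c_j$ for every selection, and Lemma V.4 gives
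$$\tau n=\tau y+\tau t\Gamma\le\mathcal B+(0.24+\tau t)\,\Gamma(t).$$
Integrate, using Jensen's inequality for the density $2(1-t)$:
$$\Omega(1)-\frac n2\ge\frac{(\tau n-\mathcal B)_+}{4(0.24+\tau/3)}\ge1.009\,(\tau n-\mathcal B)_+ .\tag{6}$$
Together, (5) and (6) give $\Delta\ge n(\frac12-\frac12\log2+\tau)=\frac n2\log\frac{\pi e}6$.

If equality holds, the factor $1.009$ forces $\Omega(1)=n/2$, and hence $\Gamma\equiv0$. Then every $\zeta_j$ equals $1$ at $t=0$, so $n=y(0)=M$. Conversely, if $M=n$, then $Z$ is a translate of a fixed parallelepiped and equality holds. ∎

**Remark 1.** For a Poisson hyperplane process, $\Xi\cup\Xi'$ has the law of $\Xi$ scaled by $1/2$. Identity (2) and the Gaussian entropy bound then give $\Delta\ge\frac n2\log2$. Thus the local limit of the tessellations in [1] loses at least half a bit per dimension, about twice as much as a basis.

**Remark 2.** We have not optimized the constant $1/140$. We do not know whether the constant of Theorem V.1 holds for all stationary hyperplane processes, or whether the hypothesis $D=O(M^{-2})$ can be removed from Theorem IV.1.

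## VI. Appendix

Let $f$ be a log-concave density on $\mathbb R$. For $b=a+l$, let $p=\int_a^bf$, and let $m$ be the mean of $f$ conditioned on $[a,b]$. Integrating over those $a$ with $p>0$, define
$$\psi(l)=-\int p\log p\,da,\qquad k(l)=\int\big[f(a)(m-a)+f(b)(b-m)\big]\,da,$$
$$q(l)=\int\!\!\int_a^b(x-m)^2f(x)\,dx\,da,\qquad g(l)=\int\frac{l\,f(a)f(b)}p\,da,\qquad A(l)=\int\sqrt{f(a)f(b)}\,da .$$

**Lemma VI.1.** *Suppose $f$ is compactly supported or Gaussian. Then $g$ is continuous and nonincreasing, $A^2\le g\le A\le1$, and*
$$k(l)=\int_0^lg,\qquad2\int_0^1\psi-\psi(1)=\int_0^1k,\qquad12\,q(1)\ge\int_0^13l^2g(l)\,dl .\tag{7}$$
*In the Gaussian case, moreover, $k=\psi-l\psi'$ and $\psi''=-g/l$.*

*Proof.* Log-concavity gives $p/l\ge\sqrt{f(a)f(b)}$, so $g\le A\le1$. Cauchy–Schwarz and $\int p\,da=l$ give $A^2\le g$. Continuity of $g$ follows by dominated convergence.

A compactly supported $f$ can be approximated by its Gaussian convolutions, and $\psi,k,q,g$ all converge by dominated convergence. We may therefore assume that $f$ is smooth and positive, with Gaussian tails and bounded $(\log f)''$.

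Integrating in $b$ rather than $a$ and differentiating in $l$ gives
$$\ps i'=-\int f(b)(1+\log p)\,db,\qquad\psi''=-g/l,\qquad q''=2\int(b-m)(m-a)\frac{f(a)f(b)}p\,db .$$
At fixed $l$ we have $\partial_ap=f(b)-f(a)$ and $\partial_a[p(m-a)]=lf(b)-p$. Integration by parts yields
$$k=l-\int p(m-a)\,\partial_a\log p\,da=\psi-l\psi' .$$
Since $k(0+)=0$, the two identities in (7) follow.

Next rescale the conditional law on $[a,b]$ to a variable $\xi\in[-1,1]$. Let $\mu$ be its mean, and let $\sigma$ be the derivative of its log-density, which is nonincreasing. Put $\delta=\sigma(-1)-\sigma(1)$. Holding the midpoint of $[a,b]$ fixed,
$$-l\,\partial_l\log\frac{lf(a)f(b)}p=\delta+\mathbb E[\xi\sigma(\xi)].$$
Set $\eta=\xi-\mu(1-\xi^2)/\mathbb E(1-\xi^2)$. Then $\mathbb E\eta=0$ and $\mathbb E|\eta|\le2$, so $\mathbb E[\eta\sigma(\xi)]\ge-\delta$. Integration by parts gives $\mathbb E[(1-\xi^2)\sigma(\xi)]=2\mu$. Hence $\delta+\mathbb E[\xi\sigma(\xi)]\ge2\mu^2$, and
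$$-lg'(l)\ge2\int\mu^2\,\frac{lf(a)f(b)}p\,da\ge0 .$$
Finally, $(b-m)(m-a)=l^2(1-\mu^2)/4$, so
$$q''\ge\tfrac l2g+\tfrac{l^2}4g'=\tfrac14(l^2g)' .$$
Two integrations from $0$ give the inequality in (7). ∎

*Proof of Lemma V.4.* Put $z=\mathbb E\zeta^3$ and
$$\omega=\zeta(1-\zeta)\big(0.24-\tau(1+\zeta)\big).$$
The claim is that $\mathbb E\omega\ge z\min(\tau,\lambda(z))$. Let $E_1$ and $E_2$ be the contributions to $\mathbb E\omega$ from $\zeta\le2/3$ and $\zeta>2/3$. On these events the last factor of $\omega$ is at least $0.2$ and $0.19$, respectively.

Write $y=\mathbb P(\zeta>2/3)=e^{-a}$ and $\Theta(y)=y\lambda(y)$, with $\Theta(0)=0$. Assertion 4 and $e^x-1\ge x+x^2/2$ for $x\ge0$ give
$$E_1\ge\frac15\int_0^{1/3}(1-2l)\,\mathbb P(l<\zeta\le\tfrac23)\,dl\ge\frac15\int_0^{1/3}(1-2l)(y^{3l}-y)\,dl\ge\Theta(y).$$
Also $\Theta'(y)=(-7+2a+\frac52a^2)/270$. There are three cases.

If $z\le y$, then $y-z\le\mathbb E[1-\zeta^3;\zeta>\frac23]\le\frac{19}6E_2/0.19$. Hence
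$$\Theta(z)\le\Theta(y)+\tfrac7{270}(y-z)\le E_1+E_2 .$$

If $z>y\ge1/e$, then $\Theta(z)\le\Theta(y)\le E_1$, because $\Theta$ decreases on $[1/e,1]$.

If $y<1/e$, then $y\le29\,\Theta(y)$. Since $\zeta^3\le\frac43\zeta(1-\zeta)$ on $[0,2/3]$, we get $z\le y+\frac{20}3E_1\le36E_1$. This suffices because $\tau<1/36$. ∎

*Proof of Lemma V.5.* The left side is nonnegative by the Gaussian entropy bound. With $z=e^{-a}$ and $h(T)=1/2$, it equals $\tau-a/2+I(T;W)$. Since $\lambda(e^{-0.72})>\tau$, we need only treat $0\le a\le0.72$.

For $\alpha\ge0$, put
$$m_k=\mathbb E\big[T^{2k}e^{-\alpha T^2}\big]=\sum_{i\ge0}\frac{(-\alpha)^i}{i!\,(i+k+1)(2i+2k+1)},\qquad w=\frac{m_1}{m_0}.$$
To five decimal places:

| $\alpha$ | $m_0$ | $m_1$ | $m_2$ | $m_3$ |
|---|---|---|---|---|
| 0 | 1 | .16667 | .06667 | .03571 |
| 0.5 | .92431 | .13737 | .05130 | .02629 |
| 1 | .86153 | .11470 | .03993 | .01954 |
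| 2 | .76396 | .08291 | .02505 | .01111 |
| 3 | .69195 | .06254 | .01644 | .00658 |

For these five values of $\alpha$, we have $m_{k+1}/m_k\le(2k+1)w$ for all $k$. For $k\le2$ this follows from the table. For $k\ge3$, the ratio decreases in $\alpha$, so it is at most
$$\frac{(k+1)(2k+1)}{(k+2)(2k+3)}\le\frac4{45}(2k+1),$$
whereas $w>0.09$. Comparing power series gives $\mathbb Ee^{\theta T-\alpha T^2}\le m_0e^{w\theta^2/2}$ for all real $\theta$.

Apply the variational inequality for relative entropy conditionally on $W$, with test function $\theta T-\alpha T^2$ and $\theta=\mathbb E[T\mid W]/w$. Since $\mathbb E(\mathbb E[T\mid W])^2=(1-z)/6$, this yields
$$I(T;W)\ge\kappa(1-z)-\kappa',\qquad\kappa=\frac1{12w},\quad\kappa'=\frac\alpha6+\log m_0 .$$
It remains to show that for each $a\in[0,0.72]$, one of the five choices makes
$$s(a)=\tfrac7{270}a+\tfrac1{108}a^2-\tfrac a2+\kappa(1-e^{-a})-\kappa'$$
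nonnegative. Each such function is concave on $[0,0.72]$, so the following endpoint evaluations complete the proof.

| $\alpha$ | $\kappa\ge$ | $\kappa'\le$ | interval | $s(\text{left})\ge$ | $s(\text{right})\ge$ |
|---|---|---|---|---|---|
| 0 | .5 | 0 | $[0,\,.1]$ | 0 | .0002 |
| 0.5 | .5606 | .0047 | $[.1,\,.25]$ | .0013 | .0013 |
| 1 | .6258 | .0177 | $[.25,\,.4]$ | .0027 | .0004 |
| 2 | .7678 | .0642 | $[.4,\,.6]$ | .0007 | .0011 |
| 3 | .9219 | .1318 | $[.6,\,.72]$ | .0030 | .0048 |

∎
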